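# Which Discrete Instrumental Variable Diagrams Have Closed-Form Tests and Bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a randomized instrument with a fixed number $K\ge2$ of levels, followed by finite-valued variables that are arbitrarily confounded and obey the exclusion restrictions of an acyclic diagram. We determine when a single formula, built from sums and maxima over unordered levels as in Pearl's instrumental inequality, gives a complete test however many levels these variables have. It exists if and only if there are no two variables, neither a child of the instrument, each reached from the instrument by a directed path avoiding the other's parents. The same condition characterizes the diagrams that have closed-form sharp bounds for every counterfactual query mentioning finitely many levels. When $K\ge3$, it also characterizes those whose models are defined by inequalities with uniformly bounded integer coefficients.

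## 1 Introduction

Pearl's instrumental inequality [Pearl 1995],

$$\max_x\sum_y\max_z p(x,y\mid z)\le 1, \tag{1}$$

is one formula for every number of levels of the treatment and the response. When all variables are binary it is a complete test, and the average causal effect has explicit sharp bounds [Balke and Pearl 1997]. The geometric analysis of that case in [Richardson and Robins 2010] contains two observations that explain its simplicity. First, once the distribution of compliance types is fixed, the constraints from different treatment levels separate. Second, at most one treatment level can be responsible for a violation.

Beyond the binary case (1) is incomplete [Bonet 2001]. Complete inequalities are known for a binary treatment and response [Kédagni and Mourifié 2020]. For categorical variables, [Song, Guo, Chan, and Richardson 2024] characterize the compatible counterfactual distributions and leave explicit instrumental inequalities as an open problem. The number of linear inequalities grows exponentially with the number of response levels [Boushehrian, Badri, Akbari, and Kiyavash 2026]. This does not preclude a formula, since (1) itself abbreviates exponentially many.

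For larger diagrams there are graphical necessary conditions [Evans 2012]. There are also procedures that compute sharp bounds or complete constraints once the state spaces are given [Sachs, Jonzon, Sjölander, and Gabriel 2023; Kaido and Ponomarev 2025; Sachs, Gabriel, Evans, and Sjölander 2026]. These leave open whether the answers for different state spaces are instances of one formula.

In this paper we settle that question for every acyclic diagram with unrestricted confounding, finite state spaces and a fixed number of arms. The only obstruction is a pair of *parallel* variables, of which the simplest example is two treatments, each with its own response.

- Without a parallel pair, both observations of Richardson and Robins have general forms. They yield a complete test and sharp bounds of the same shape as (1).
- With a parallel pair, no such formula gives a complete test, even for two arms. For three or more arms, any complete system of integer inequalities has coefficients exponentially large in the number of response levels.

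The formulas we construct are very large. Our result concerns their existence, and we do not try to minimize them.

## 2 Background

Let $Z$ take values in $[K]=\{1,\dots,K\}$, and let $X_i$ take values in $[d_i]$, for $i=1,\dots,n$. A *point* is an element $x$ of the state space $\Omega=\prod_i[d_i]$.

A *diagram* is a directed acyclic graph on $Z,X_1,\dots,X_n$ in which $Z$ has no parents. We write $\mathrm{pa}(i)$ for the parents of $X_i$ other than $Z$. A variable is *restricted* if it is not a child of $Z$.

A *type* $\mathfrak t$ specifies, for each $i$, a function $\mathfrak t_i$ giving $X_i$ in terms of its parents in the diagram. It determines the point $X(z)$ that would be seen in arm $z$. It also determines the point $X^\iota$ resulting from any intervention $\iota$ that sets $Z$ and some of the $X_i$ to given levels.

We assume that $Z$ is independent of the type, and place no restriction on the distribution of types. An observed distribution $p(x\mid z)$ is *compatible* with the diagram if it arises in this way.

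A *query* is an expectation $E\,Q(\mathfrak t)$, where $Q$ is a real function of the truth values of finitely many statements $X_i^\iota=a$. Examples are interventional probabilities, average causal effects on a binary response, and probabilities of given compliance types. The *sharp bounds* on a query are its minimum and maximum over the distributions of types that yield $p$.

### 2.1 Concordant tuples

Let $\mathrm{ag}(x,x')=\{i:x_i=x'_i\}$. Two points are *concordant* if

$$\mathrm{pa}(i)\subseteq \mathrm{ag}(x,x')\ \Longrightarrow\ i\in\mathrm{ag}(x,x')\qquad\text{for every restricted }i. \tag{2}$$

A tuple $\mathbf x=(x^z)_{z\in S}$, with $\emptyset\ne S\subseteq[K]$, is concordant if all its pairs are. We write $\mathrm{ag}(\mathbf x)$ for the family of its pairwise agreement sets, and compare such families by inclusion, pair by pair.

Condition (2) says that no response function is asked to give two values at one argument. Hence the concordant $K$-tuples are exactly the possible values of $(X(1),\dots,X(K))$. Thus *$p$ is compatible if and only if its $K$ arms have a coupling supported on concordant tuples.*

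### 2.2 Closed forms

An *index* is a symbol ranging over the levels of one specified variable $X_i$. *Expressions* are generated by three rules:

1. $p(u_1,\dots,u_n\mid z)$, $1\{u=u'\}$ and $1\{u=a\}$ are expressions. Here the $u$'s are indices, $u$ and $u'$ belong to the same variable, and $z$ and $a$ are fixed integers.
2. Any real function of finitely many expressions is an expression.
3. If $e$ is an expression then so are $\sum_u e$ and $\max_u e$.

A *closed form* is an expression with no free index. It can be evaluated on every finite state space. The *depth* of an expression is the greatest number of nested applications of rule 3.

The left side of (1) is a closed form, as are the Balke–Pearl bounds. Levels are treated as unordered. Maxima over arbitrary subsets of levels, or over functions of the levels, are excluded, since the latter would allow one simply to restate the linear program.

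### 2.3 Parallel variables

Two distinct restricted variables $v,w$ are *parallel* if there is a directed path from $Z$ to $v$ with no vertex in $\mathrm{pa}(w)$, and a directed path from $Z$ to $w$ with no vertex in $\mathrm{pa}(v)$. Endpoints count as vertices of a path. Table 1 gives examples.

| Diagram | Parallel pair |
|---|---|
| $Z\to X\to Y$, with or without baseline covariates | none |
| $Z\to X_1\to X_2\to\cdots\to X_n$ | none |
| $Z\to X$, with $X\to M_i\to Y$ for several mediators $M_i$ | none |
| $Z\to A_t$ for all $t$, each $Y_t$ depending on $A_1,Y_1,\dots,Y_{t-1},A_t$ | none |
| $Z\to A_t$ for $t\le3$, each $Y_t$ depending only on $Y_{t-1},A_t$ | $Y_1,Y_3$ |
| $Z\to A_1\to Y_1$ and $Z\to A_2\to Y_2$ | $Y_1,Y_2$ |

Table 1: Some diagrams. In each, all variables other than $Z$ may be confounded.

**Theorem 1** *Fix a diagram and $K\ge2$. The following are equivalent:*

(a) *The diagram has no parallel pair.*

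(b) *There is a closed form $\Phi$ such that, on every finite state space, $p$ is compatible if and only if $\Phi(p)\le0$.*

(c) *For every query there are closed forms equal to its sharp bounds, for all compatible $p$ on all finite state spaces containing the levels that the query mentions.*

*If $K\ge3$, these are also equivalent to:*

(d) *There is a constant $C$ such that, on every finite state space, the compatible distributions are those satisfying a system of linear inequalities with integer coefficients in $[-C,C]$.*

For $K=2$, (d) holds for every diagram. Indeed, by [Strassen 1965] the required coupling exists if and only if $p(A\mid 1)\le p(N(A)\mid 2)$ for all $A\subseteq\Omega$, where $N(A)$ is the set of points concordant with some member of $A$.

We show in §§3–4 that (a) implies the other conditions, and prove the converses in §5. Two constructions are needed first, and we give them in a generic setting.

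### 2.4 A few sets that represent many

The following is a weighted form of the representative families of [Monien 1985].

**Lemma 2** *Every finite family of weighted sets, each of size at most $a$, has a subfamily of at most $(a+1)^r$ members with the following property. If $|Y|\le r$ and some member is disjoint from $Y$, then the greatest weight among such members is attained in the subfamily.*

*Proof:* We use induction on $r$. If the family is nonempty, keep a heaviest member $A$. This suffices when $Y\cap A=\emptyset$, and in particular when $r=0$. For $r>0$ and each $e\in A$, also keep the subfamily obtained, with $r-1$, from the members not containing $e$. This suffices when $e\in Y$. The total is at most $1+a(a+1)^{r-1}\le(a+1)^r$. □

### 2.5 Linear programs on a tree

Fix polytopes $R_j\subset\mathbb R^{e_{j-1}}\times\mathbb R^{e_j}$ for $j=0,\dots,n$, with $e_{-1}=1$. Take a finite rooted tree whose leaves all have depth $n$, and a vector $q_x$ for each leaf $x$. Write $h^-$ for the parent of node $h$ and $|h|$ for its depth. Define

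$$V(s)=\max\Big\{\sum_x\langle q_x,\theta_x\rangle\ :\ (\theta_{h^-},\theta_h)\in R_{|h|}\text{ for every node }h\Big\}, \tag{3}$$

where $\theta_{h^-}$ means $s$ when $h$ is the root. Suppose that (3) is feasible for every $s\in[0,1]$.

The next lemma rests on the basis decomposition of [Walkup and Wets 1969]. Closely related results appear in [Forcier, Gaubert, and Leclère 2024] and, for integer programs, in [Aschenbrenner and Hemmecke 2007].

**Lemma 3** *There is $s_0\in(0,1]$ such that $V$ is affine on $[0,s_0]$. For each $s\in[0,1]$ there are finite sets $\Theta_{-1}=\{s\},\Theta_0,\dots,\Theta_n$ such that:*

(i) *some optimal solution has $\theta_h\in\Theta_{|h|}$ for all $h$;*

(ii) *each $\theta\in\Theta_{j-1}$ has a $\theta'\in\Theta_j$ with $(\theta,\theta')\in R_j$.*

*Neither $s_0$ nor these sets depend on the tree or on $q$. The sets are rational if $s$ and the $R_j$ are.*

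*Proof:* Let $D_n$ be the projection of $R_n$ on its second factor, and let

$$D_{j-1}=\{\theta:(\theta,\theta')\in R_j\text{ for some }\theta'\in D_j\}.$$

For $|h|=j$ and $\theta'\in D_j$, let $V_h(\theta')$ be the optimal contribution of the subtree at $h$ given $\theta_h=\theta'$. For $\theta\in D_{j-1}$ put

$$W_h(\theta)=\max\{V_h(\theta'):\theta'\in D_j,\ (\theta,\theta')\in R_j\}.$$

As value functions of linear programs, $V_h$ and $W_h$ are concave and continuous.

We show by downward induction that $D_j$ is a finite union of polytopes, independent of the tree and of $q$, on each of which every $V_h$ with $|h|=j$ is affine. This is clear for $j=n$.

Let $P$ be one of the polytopes at level $j$. The set $\{\theta'\in P:(\theta,\theta')\in R_j\}$ is defined by inequalities with fixed left sides, and with right sides affine in $\theta$. Its vertices therefore have the form $\lambda(\theta)$, with $\lambda$ in a fixed finite set of affine maps. Let $D(P,\lambda)$ be the polytope of those $\theta$ for which $\lambda(\theta)$ belongs to this set. Then

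$$W_h(\theta)=\max\{V_h(\lambda(\theta)):P,\lambda\text{ such that }\theta\in D(P,\lambda)\}. \tag{4}$$

The hyperplanes defining $D_{j-1}$ and all the $D(P,\lambda)$ divide $D_{j-1}$ into finitely many relatively open convex cells. On each cell (4) is a maximum of a fixed collection of affine functions, and so is convex. Being also concave, $W_h$ is affine on the cell, and hence on its closure. Since $V_{h^-}$ is a sum of such functions, the induction is complete.

At the root $W_h=V$, which gives $s_0$. By (4) we may take $\Theta_j$ to consist of the points $\lambda(\theta)$ with $\theta\in\Theta_{j-1}\cap D(P,\lambda)$. All of these operations preserve rationality. □

## 3 Characterization of concordant tuples

Throughout §§3–4 the diagram has no parallel pair. We proceed in the following steps:

1. We order the variables so that agreement on the parents of a restricted variable forces agreement on every earlier variable.
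2. We replace a query by a cost that depends only on which coordinates agree and on finitely many named levels.
3. We show that, at each position in the order, only boundedly many levels matter for a given inequality.
4. In §4 we use this to separate the problem over levels, and apply Lemma 3.

### 3.1 Ordering the variables

**Proposition 4** *The restricted variables can be numbered $1,\dots,m$ so that concordant points that agree on $\mathrm{pa}(l)$, for some $l\le m$, agree on $1,\dots,l$.*

*Proof:* For restricted $v$, let $A(v)$ be the set of variables $u$ such that every directed path from $Z$ to $u$ meets $\mathrm{pa}(v)$. Note that $v\in A(v)$.

If concordant points differ at $u$, then tracing (2) backwards gives a path from $Z$ to $u$ along which they differ. Hence agreement on $\mathrm{pa}(v)$ forces agreement on $A(v)$.

For restricted $v,w$ write $v\rhd w$ if $v\notin A(w)$. It suffices to show that $\rhd$ has no cycle. We may then number $w$ before $v$ whenever $v\rhd w$, so that $i\in A(l)$ for all $i\le l$.

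A cycle of length two is a parallel pair, so a shortest cycle has length at least three. As the diagram is acyclic, the cycle has consecutive steps $u\rhd v\rhd w$ with $w\notin\mathrm{pa}(v)$. Since $v,w$ are not parallel, $w\in A(v)$. Any path from $Z$ to a parent of $w$ extends to $w$, and so must itself meet $\mathrm{pa}(v)$. Thus $A(w)\subseteq A(v)$. But then $u\rhd w$, which shortens the cycle. □

Number the unrestricted variables $m+1,\dots,n$. This order need not be topological: for $Z\to X\to Y$ it puts $Y$ first.

Call a set of variables *$j$-safe* if it contains no $\mathrm{pa}(l)$ with $j<l\le m$. For points $x,x'$ agreeing on $1,\dots,j$, condition (2) and Proposition 4 give:

- (S1) If $\mathrm{ag}(x,x')$ is $j$-safe, then $x,x'$ are concordant.
- (S2) If $x,x'$ are concordant and $x_{j+1}\ne x'_{j+1}$, then $\mathrm{ag}(x,x')$ is $j$-safe.

### 3.2 Reduction of a query to a cost

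Fix a query, and add a constant so that $Q\ge0$. Suppose it involves $J$ interventions and no level greater than $\nu$, and put $d^*=\nu+K+J$.

If $d_i\ge d^*$, call the levels $1,\dots,\nu$ of $X_i$ *named*. Otherwise call all its levels named. Each variable thus has either no unnamed levels or at least $K+J$ of them. There are finitely many possibilities for $(\min(d_i,d^*))_i$. We fix one, and consider only the corresponding state spaces.

Let $c_{-1}(x)$ be the set of pairs $(i,x_i)$ with $x_i$ named. We apply this and similar notation to tuples arm by arm. For a concordant $K$-tuple define

$$\kappa(\mathbf x)=\min\{Q(\mathfrak t):\mathfrak t\text{ gives }X(z)=x^z\text{ for all }z\}.$$

The sharp lower bound $\mu(p)$ is the minimum of $E\,\kappa$ over concordant couplings of $p$.

**Lemma 5** *Let $\tilde{\mathbf x}$ and $\mathbf x$ be concordant $K$-tuples, possibly in different state spaces. If $c_{-1}(\tilde{\mathbf x})=c_{-1}(\mathbf x)$ and $\mathrm{ag}(\tilde{\mathbf x})\subseteq\mathrm{ag}(\mathbf x)$, then $\kappa(\tilde{\mathbf x})\le\kappa(\mathbf x)$.*

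*Proof:* Let $\mathfrak t$ attain $\kappa(\mathbf x)$. For each $i$ choose a map $\phi_i$ between the two sets of levels that fixes named levels, sends unnamed levels to unnamed levels, and sends each $\tilde x_i^z$ to $x_i^z$. The hypotheses make this possible. If there are unnamed levels, at least $J$ of them are unused by $\tilde{\mathbf x}$. We may therefore arrange that the image of $\phi_i$ contains $X_i^\iota(\mathfrak t)$ for every intervention $\iota$ in the query.

Define $\tilde{\mathfrak t}_i$ to reproduce $\tilde{\mathbf x}$ at the arguments occurring in that tuple. At any other argument $a$, let it be a preimage of $\mathfrak t_i(\phi(a))$ if there is one, and arbitrary otherwise. Here $\phi$ acts coordinatewise and fixes $z$.

Then $\phi_i(\tilde{\mathfrak t}_i(a))=\mathfrak t_i(\phi(a))$ whenever the right side is in the image of $\phi_i$. Induction along the diagram gives $\phi(X^\iota(\tilde{\mathfrak t}))=X^\iota(\mathfrak t)$ for each $\iota$. Hence $Q(\tilde{\mathfrak t})=Q(\mathfrak t)$. □

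A *record* on $S\subseteq[K]$ is a family $E=(E_{zz'})$ of subsets of $[n]$, indexed by pairs of distinct arms in $S$. For a record on $[K]$, let $\kappa^*(c,E)$ be the largest value of $\kappa(\tilde{\mathbf x})$ over concordant tuples, in any of our state spaces, with $c_{-1}(\tilde{\mathbf x})=c$ and $\mathrm{ag}(\tilde{\mathbf x})\subseteq E$. If there are none, put $\kappa^*(c,E)=0$.

For concordant $\mathbf x$ with $c_{-1}(\mathbf x)=c$, the definition and Lemma 5 give

$$\mathrm{ag}(\mathbf x)\subseteq E\ \Rightarrow\ \kappa(\mathbf x)\le\kappa^*(c,E),\qquad E\subseteq\mathrm{ag}(\mathbf x)\ \Rightarrow\ \kappa^*(c,E)\le\kappa(\mathbf x). \tag{5}$$

### 3.3 How many levels matter for a single inequality?

A *history* of length $j$ is a sequence $h=(x_1,\dots,x_j)$. The histories form a tree whose leaves are the points. We say that a point lies *under* each of its initial segments.

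A *scheme* attaches a list of $b_j$ points $\xi^{h,1},\dots,\xi^{h,b_j}$ to every history $h$ of length $j<n$. The constants $b_j$ are chosen below. For $x$ under $h$, define its *mark*

$$c_j(x)=\{(k,i):x_i=\xi_i^{h,k}\}.$$

Write $c_{<j}=(c_{-1},c_0,\dots,c_{j-1})$ and $c=c_{<n}$.

We now relax concordance by noticing a coincidence only when it occurs at a listed value. A tuple $\mathbf x$ with a record $E$, both indexed by $S$, is *admissible at $h$* in the following cases.

- If $|h|=n$: every $x^z$ equals $h$, and every $E_{zz'}=[n]$.
- If $|h|=j<n$: the set $S$ can be partitioned into blocks so that the restriction of $(\mathbf x,E)$ to each block is admissible at some child of $h$, and for $z,z'$ in different blocks,

$$E_{zz'}=[j]\cup\{i:(k,i)\in c_j(x^z)\cap c_j(x^{z'})\text{ for some }k\}\quad\text{and this set is }j\text{-safe}. \tag{6}$$

Different blocks may use the same child. The *state* of $(\mathbf x,E)$ at a history of length $j$ is $(S,c_{<j}(\mathbf x),E)$. Let $\mathcal S_j$ be the finite set of all formally possible triples of this kind. It depends on $b_0,\dots,b_{j-1}$ but not on the state space, so we may define successively

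$$b_j=K\,|\mathcal S_j|\,(nK+1)^{nK^2}.$$

Given functions $f_1,\dots,f_K$ on $\Omega$, the *weight* of a tuple is $f(\mathbf x)=\sum_{z\in S}f_z(x^z)$.

**Proposition 6** (i) *For any scheme, every concordant $K$-tuple $\mathbf x$ is admissible at the root with some record $E\subseteq\mathrm{ag}(\mathbf x)$.*

(ii) *For any $f$ there is a scheme with the following property. Whenever $(\mathbf x,E)$ is admissible at a history $h$ of length $j$, there is a concordant tuple $\tilde{\mathbf x}$ under $h$ with*

$$c_{<j}(\tilde{\mathbf x})=c_{<j}(\mathbf x),\qquad \mathrm{ag}(\tilde{\mathbf x})\subseteq E,\qquad f(\tilde{\mathbf x})\ge f(\mathbf x).$$

*Proof:* (i) At each history, partition the arms according to the next coordinate. The set in (6) is contained in $\mathrm{ag}(x^z,x^{z'})$, which is $j$-safe by (S2).

(ii) We choose the lists from the root downwards. At $h$, the marks $c_{<j}$ of the points under $h$ are already defined. Consider all concordant tuples $\mathbf y=(y^z)_{z\in B}$ lying under a single child of $h$, where the child may vary. Classify them by

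$$(B,\ c_{<j}(\mathbf y),\ \mathrm{ag}(\mathbf y))\in\mathcal S_j.$$

Identify $\mathbf y$ with the set of triples $(z,i,y_i^z)$, which has at most $nK$ elements. Apply Lemma 2 to each class with $r=nK^2$, and call the tuples selected *representatives*. List at $h$ all points of all representatives, with repetitions to reach length $b_j$. Call a level of $X_i$ *listed* if it is the $i$th coordinate of a point in this list.

We verify the property from the leaves upwards. It is immediate at a leaf. Let $(\mathbf x,E)$ be admissible at $h$, with $|h|=j<n$. By induction, replace each block by a concordant tuple under the same child, with the same marks $c_{<j+1}$, with agreements contained in $E$, and with no smaller weight. Since $c_j$ is unchanged, (6) gives:

(∗) If $z,z'$ are in different blocks and their points share a listed level of $X_i$, then $i\in E_{zz'}$.

We now replace the blocks by representatives, one at a time, preserving (∗). Write $y^z$ for the current points. For the block $B$ to be replaced, put

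$$Y=\{(z,i,y_i^{z'}):z\in B,\ z'\in S\setminus B,\ i\notin E_{zz'},\ y_i^{z'}\text{ listed}\}.$$

Then $|Y|\le nK^2$, and by (∗) the current block is disjoint from $Y$. So some representative in its class is disjoint from $Y$ and has no smaller weight. Substituting it preserves (∗), the marks $c_{<j}$, and the agreements within the block.

At the end, every level in use is listed. By (∗), all agreements between blocks are then contained in $E$, and so are $j$-safe. All the points lie under $h$, so the tuple is concordant by (S1). □

## 4 Testing the model and bounding causal effects

### 4.1 Separation over levels

Condition (6) depends only on the states of the blocks. Write $\sigma\leftarrow(\sigma_1,\dots,\sigma_r)$, and call this a *$j$-rule*, if blocks with states $\sigma_1,\dots,\sigma_r\in\mathcal S_{j+1}$ combine into the state $\sigma\in\mathcal S_j$. That is, their sets of arms partition that of $\sigma$, their marks $c_{<j}$ and records are the restrictions of those of $\sigma$, and (6) holds. The rules depend on neither the scheme nor the state space.

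Attach a vector $\theta_h$ indexed by $\mathcal S_{j+1}$ to each history of length $j<n$. It will bound the weights of tuples at all children of $h$ simultaneously. Once it is fixed, the subtrees of those children can be treated separately, as the treatment levels are in the binary model once the compliance distribution is fixed. Attach to each point $x$ a vector $\theta_x$ indexed by pairs $(z,c)$ of an arm and a possible full sequence of marks.

For $s\ge0$ we impose:

$$\sum_k\theta_\emptyset(\sigma_k)\le s\,\kappa^*(c,E)\qquad\text{for each $0$-rule }([K],c,E)\leftarrow(\sigma_k)_k; \tag{7}$$

$$\sum_k\theta_h(\sigma_k)\le\theta_{h^-}(\sigma)\qquad\text{for }0<|h|<n\text{ and each $|h|$-rule }\sigma\leftarrow(\sigma_k)_k; \tag{8}$$

$$\sum_{z\in S}\theta_x(z,c)\le\theta_{x^-}(\sigma_{S,c})\qquad\text{for all }x,\ c\text{ and }S\neq\emptyset. \tag{9}$$

Here $\sigma_{S,c}$ is the state in which all arms in $S$ have marks $c$ and every $E_{zz'}=[n]$.

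Call $f$ *$s$-valid* if $f(\mathbf x)\le s\,\kappa(\mathbf x)$ for every concordant $K$-tuple.

**Proposition 7** *$f$ is $s$-valid if and only if, for some scheme, there is a solution of (7)–(9) with $f_z(x)=\theta_x(z,c(x))$.*

*Proof:* Given a solution, (9) and (8) show inductively that a tuple admissible at $h\ne\emptyset$ with state $\sigma$ has weight at most $\theta_{h^-}(\sigma)$. Validity follows from Proposition 6(i), (7) and the second part of (5).

Conversely, let $f$ be $s$-valid and take the scheme of Proposition 6(ii). Put $F=\max_{z,x}|f_z(x)|$ and $M=KF$. Let $\theta_x(z,c)=f_z(x)$ if $c=c(x)$, and $-M$ otherwise. Working upwards, let $\theta_h(\sigma)$ be the maximum of $-M$ and all the left sides in (8) or (9) that it must dominate.

By induction, an entry $\theta_h(\sigma)$ with set of arms $S$ is of one of two kinds. Either it is the weight of a tuple admissible with state $\sigma$ at a child of $h$, or it is at most $-M+|S|F$. In both cases it is at most $|S|F$.

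It remains to check (7). If some term on the left is of the second kind, the sum is at most $-M+KF=0$. Otherwise the sum is the weight of a $K$-tuple admissible at the root. By Proposition 6(ii), validity and the first part of (5), this is at most

$$f(\tilde{\mathbf x})\le s\,\kappa(\tilde{\mathbf x})\le s\,\kappa^*(c,E).\qquad\square$$

### 4.2 The formula

*Proof that (a) implies (b), (c) and (d):* Add to (7)–(9) the requirements that $s\in[0,1]$ and that all entries of $\theta$ lie in $[-1,1]$. For a scheme $\xi$, let $V_\xi(s)$ be the maximum of

$$\sum_x\sum_z\theta_x(z,c(x))\,p(x\mid z).$$

This is a program of the form (3), and $\theta=0$ is feasible. The scheme, the state space and $p$ affect only the tree and the vectors $q_x$. Lemma 3 therefore supplies a single $s_0$ and, for each $s$, a single collection of finite sets $\Theta_j$.

Choices in disjoint subtrees do not interact. Hence $\Phi_s(p)=\max_\xi V_\xi(s)$ is given by

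$$\Phi_s(p)=\max_{\xi_0,\theta_0}\sum_{x_1}\ \max_{\xi_1,\theta_1}\sum_{x_2}\cdots\max_{\xi_{n-1},\theta_{n-1}}\sum_{x_n}\ \max_{\theta_n}\sum_z\theta_n(z,c(x))\,p(x\mid z). \tag{10}$$

Here $\xi_j$ is a list of $b_j$ points, and $\theta_j$ ranges over the members of $\Theta_j$ that satisfy the constraints with $\theta_{j-1}$, starting from $\theta_{-1}=s$. Each $\xi_j$ amounts to $nb_j$ indices, and $c(x)$ is a function of equality indicators. So for fixed $s$, (10) is a closed form.

*The test.* Take $Q=0$. No named levels are then needed, and one formula serves for all state spaces. If $p$ is compatible, Proposition 7 gives $\Phi_0(p)\le0$. If it is not, Farkas' lemma gives a $0$-valid $f$ with $\sum_{z,x}f_z(x)p(x\mid z)>0$. Scaling the solution from Proposition 7 into $[-1,1]$ shows that $\Phi_0(p)>0$. This proves (b).

Moreover, $\Phi_0(p)\le0$ is a system of linear inequalities whose coefficients are entries of vectors in the finite rational set $\Theta_n$. Clearing denominators proves (d).

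*The bounds.* Let $p$ be compatible. By Proposition 7, $V_\xi(s)\le s\,\mu(p)$ for all $\xi$ and $s$. Linear programming duality gives a $1$-valid $f$ with $\sum_{z,x}f_z(x)p(x\mid z)=\mu(p)$. Take its scheme $\xi$ and solution $\theta$ from Proposition 7. For all sufficiently small $s$, the vector $s\theta$ is feasible at $s$, so $V_\xi(s)=s\,\mu(p)$. As $V_\xi$ is affine on $[0,s_0]$, this equality extends to $s_0$. Hence

$$\mu(p)=\Phi_{s_0}(p)/s_0.$$

The finitely many cases in §3.2 combine into one closed form, since $d_i=\sum_{u_i}1$ is itself a closed form. Upper bounds follow on replacing $Q$ by $-Q$. This proves (c). □

## 5 Instrumental inequalities with a parallel pair

We first reduce to the last diagram in Table 1. Its points are $(a_1,a_2,y_1,y_2)$, and two of them are concordant exactly when

$$a_1=a_1'\Rightarrow y_1=y_1'\qquad\text{and}\qquad a_2=a_2'\Rightarrow y_2=y_2'. \tag{11}$$

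**Lemma 8** *If $v,w$ are parallel, the points $(a_1,a_2,y_1,y_2)$ can be encoded as points of the diagram so that $X_v=y_1$, $X_w=y_2$, and concordance is (11).*

*Proof:* Let $\gamma_v,\gamma_w$ be the two paths. Neither contains the last vertex of the other, since it would then contain a parent of that vertex. Let the interior vertices of $\gamma_v$ record $a_1$ and those of $\gamma_w$ record $a_2$, with a common vertex recording both. Make all remaining variables constant.

A restricted interior vertex satisfies (2), because its predecessors on the paths record everything that it does. No parent of $v$ lies on $\gamma_w$, and at least one is interior to $\gamma_v$. Thus agreement on $\mathrm{pa}(v)$ is equivalent to $a_1=a_1'$. The same argument applies to $w$. □

Adding arms that repeat the distribution of an existing arm does not affect compatibility, since every point is concordant with itself. We may therefore give examples with two or three arms, and repeat the last arm as required.

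### 5.1 Why is there no closed form?

The argument is a version of the locality method for logics with aggregation [Hella, Libkin, Nurmonen, and Wong 2001].

**Proposition 9** *If there is a parallel pair and $K\ge2$, then (b) fails, and (c) fails for a single interventional probability.*

*Proof:* Take levels $(i,\epsilon)$ with $|i|\le N+1$ and $\epsilon\in\{0,1\}$, and call $i$ the *position*. Even positions are levels of $Y_1$ and odd positions are levels of $Y_2$. Let $\alpha(i)=0$ if $i\equiv0,1\pmod 4$, and $\alpha(i)=1$ otherwise.

The *link* $e(i,\epsilon)$ is the point whose two responses are $(i,\epsilon)$ and $(i+1,\epsilon)$, with each treatment equal to $\alpha$ of the position of its response. A link has $a_1=a_2$ if $i$ is even, and $a_1\ne a_2$ if $i$ is odd. So an even link and an odd link agree in exactly one treatment. By (11), they are concordant exactly when they have the same $\epsilon$ and consecutive $i$.

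Consider two sets of links:

| | $\epsilon=0$ | $\epsilon=1$ |
|---|---|---|
| I | $-N\le i\le N-1$ | $-N+1\le i\le N$ |
| II | $-N\le i\le N$ | $-N+1\le i\le N-1$ |

Each has $2N$ even and $2N$ odd links. Define $p^{\rm I}$ and $p^{\rm II}$ by making arm 1 uniform on the even links and arm 2 uniform on the odd links. Pairing consecutive links shows that $p^{\rm I}$ is compatible. Under $p^{\rm II}$ the two arms give different probabilities to $\epsilon=0$, so it is not.

We show that a closed form of depth $r$ takes the same value on both when $N>2^r+1$. Code the levels $(i,\epsilon)$ by integers that it does not mention. For a half-integer $k$, let $\tau_k$ reverse $\epsilon$ at all positions above $k$, and fix all other levels of all variables.

*Claim.* Suppose that $|k|+2^r<N$, and that an assignment $u$ of the free indices uses no position at distance less than $2^r$ from $k$. Then any subexpression of depth at most $r$ has the same value at $(p^{\rm I},u)$ as at $(p^{\rm II},\tau_ku)$.

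The claim holds for equality indicators, because $\tau_k$ is a bijection fixing the levels mentioned. It holds for probabilities, because $\tau_k$ matches the links of I and II that do not straddle $k$, and $u$ contains no adjacent positions on opposite sides of $k$. It is preserved by rule 2.

For rule 3, consider a value $u'$ of the new index. Put $k'=k-2^{r-1}$ if $u'$ has a position above $k$, and $k'=k+2^{r-1}$ otherwise. The hypotheses hold for $(u,u')$, $k'$ and $r-1$, and $\tau_{k'}$ agrees with $\tau_k$ on $(u,u')$. Thus the term at $u'$ for $p^{\rm I}$ equals the term at $\tau_ku'$ for $p^{\rm II}$. Since $\tau_k$ is a bijection, the sums or maxima agree. This proves the claim, and taking $k=1/2$ shows that (b) fails.

For (c), add to each arm the point $\star=(2,2,*,*)$, where $*$ is a new level, and again use uniform distributions. This point is concordant with every point in use. Both distributions are now compatible: in II, pair each of $e(N,0)$ and $e(N-1,1)$ with $\star$ in the other arm, and pair the remaining links consecutively.

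Code $\star$ as $(1,\dots,1)$, and take as query the probability that $X_v=1$ when $Z$ and all the parents of $v$ are set to 1. This event is forced precisely for tuples containing $\star$. Its sharp lower bound in I is therefore $1/(2N+1)$. In II the bound is larger, since equality would require $\star$ always to be paired with $\star$, leaving a concordant coupling of the original $p^{\rm II}$. The claim applies unchanged, so no closed form equals this bound. □

### 5.2 How large must the coefficients be?

**Proposition 10** *Suppose there is a parallel pair and $K\ge3$. For every $N\ge1$ there is a state space, with at most $3N+5$ levels per variable, on which every finite system of integer linear inequalities defining the model has a coefficient of absolute value at least $2^{N-1}$. In particular, (d) fails.*

The couplings in the proof are three-layer tables with given line sums. Such tables can represent every rational polytope [De Loera and Onn 2006]. That theorem suggested the construction, although the proof does not use it.

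*Proof:* Consider the following $3N+2$ *sites* in the plane:

$$O=(0,0),\qquad A_i=(2^i,0)\quad(0\le i\le N),$$

$$B_i=(2^i,2^i),\qquad C_i=(2^{i+1},2^i)\quad(0\le i<N).$$

Join them by the *bars* $OA_i$, $OB_i$, $A_iB_i$, $B_iC_i$, $A_iC_i$ and $C_iA_{i+1}$. Write each bar as an ordered pair $(s,t)$ with $s-t$ a positive multiple of $(-1,0)$, $(0,-1)$ or $(1,1)$.

The levels of each response are the sites and three tags $0,1,2$. In arm 3 we use the points $(0,0,s,t)$, where $(s,t)$ is a bar or $s=t$. In arm $z\in\{1,2\}$ we use

$$\rho_z(s)=(0,1,s,z),\qquad\chi_z(t)=(1,0,z,t),\qquad o=(1,1,0,0),$$

for all sites $s,t$. By (11), the point $(0,0,s,t)$ extends to a concordant triple in exactly three ways, whose entries in arms 1 and 2 are

$$(o,o),\qquad(\rho_1(s),\chi_2(t)),\qquad(\chi_1(t),\rho_2(s)). \tag{12}$$

Define $f_1(o)=f_2(o)=0$ and

$$f_1(\rho_1(s))=s_1,\quad f_2(\chi_2(t))=-t_1,\quad f_2(\rho_2(s))=s_2,\quad f_1(\chi_1(t))=-t_2,$$

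$$f_3(0,0,s,t)=-\max\{0,\ s_1-t_1,\ s_2-t_2\}.$$

Every triple in (12) has weight at most zero. Call it *tight* if its weight is zero. When $s=t$ all three are tight, and for a bar exactly two are.

Let $p^*$ be the observed distribution generated by the uniform mixture of tight triples. It gives positive probability to every point we use in each arm. Let $q$ be generated by the second triple in (12) for $(s,t)=(O,A_0)$, which has weight $-1$. For small $\delta>0$,

$$p_\delta=(1+\delta)p^*-\delta q$$

is a distribution with the same support as $p^*$ and with expected weight $\delta$. It is therefore incompatible.

Some one inequality of the system is violated by $p_\delta$ for arbitrarily small $\delta$. Absorb its constant, and the coefficients of any repeated arms, into arm 3, and write it as

$$g(p)=\sum_{z=1}^3\sum_xg_z(x)p(x\mid z)\le0.$$

Since $g(p^*)\le0$, letting $\delta\to0$ gives $g(p^*)=0$, and then $g(q)<0$. Each tight triple generates a compatible distribution, so each has $g$-weight zero. By adding constants with sum zero to $g_1,g_2,g_3$, we may suppose that $g_1(o)=g_2(o)=0$. None of this changes the differences between coefficients of $g_1$.

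Put $\psi(s)=(g_1(\rho_1(s)),\,g_2(\rho_2(s)))$. The tight triples with $s=t$ give $g_2(\chi_2(t))=-\psi_1(t)$ and $g_1(\chi_1(t))=-\psi_2(t)$. The two tight triples of a bar $(s,t)$ then show that $\psi(s)-\psi(t)$ is a multiple of $s-t$.

Write $\psi(A_0)-\psi(O)=\lambda A_0$. Each site in the sequence $B_0,C_0,A_1,B_1,C_1,A_2,\dots$ is joined to two sites already treated by bars in different directions. Hence $\psi(s)=\psi(O)+\lambda s$ at every site. Also $g(q)=-\lambda$, so $\lambda>0$.

Now $\lambda=g_1(\rho_1(A_0))-g_1(\rho_1(O))$ is an integer, and therefore

$$g_1(\rho_1(A_N))-g_1(\rho_1(O))=2^N\lambda\ge2^N.$$

One of these two coefficients in the original inequality has absolute value at least $2^{N-1}$. □

Propositions 9 and 10 complete the proof of Theorem 1.

## 6 Conclusion

We have determined how far the closed-form analysis of the binary instrumental variable model extends. For finite state spaces, a fixed number of arms and unrestricted confounding, it extends exactly to the diagrams without a parallel pair. These include the categorical instrumental variable model, chains of mediators, and longitudinal trials in which responses may depend on the whole past. Table 1 shows that an additional assumption can destroy the property: a Markov restriction on three successive responses is enough.

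Our bounds concern queries mentioning a fixed finite set of levels, so they do not cover the mean of a response whose number of levels grows. We have not treated continuous variables. It also remains to find short versions of (10) for particular diagrams, and Theorem 1 identifies the diagrams for which that search can succeed.
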